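# A dimension-free global complexity bound for regular delta-convex equations and its application to the second-order cone complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a square system of nonsmooth equations $F(x)=0$ without assuming that $F$ is monotone or that its least squares merit function is smooth. We assume that $F$ is Lipschitz continuous and has a Lipschitz inverse. We also assume that, on every ball of a fixed radius, $F$ is delta-convex, that is, a Lipschitz convex function controls its deviation from being affine. We propose a deterministic recursive Levenberg-Marquardt method that finds $x$ with $\|F(x)\|\le\epsilon$ using $O(\log\epsilon^{-1})$ function evaluations and linear solves from any starting point. The bound is independent of the dimension, and the method never uses the control function. The constant is exponential in a power of the condition number, which includes the Lipschitz constant of the control function. We show that no such bound holds for deterministic methods if delta-convexity is dropped or if the system is underdetermined. For Lipschitz stable second-order cone complementarity problems with Lipschitz delta-convex data, we obtain a bound that depends on the number of cones but not on their sizes.

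**Keywords** Nonsmooth equations, Global complexity bound, Delta-convex mappings, Levenberg-Marquardt methods, Complementarity problems

**Mathematics Subject Classification** 65H10, 90C33, 90C60, 49M15

## 1 Introduction

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be Lipschitz continuous. We ask how much work is needed to solve

$$F(x)=0 \tag{1}$$

to accuracy $\|F(x)\|\le\epsilon$ from an arbitrary starting point.

Ueda and Yamashita [1] proved the bound $O(\log\epsilon^{-1})$ for the Levenberg-Marquardt method (LMM) when the generalized Jacobians are uniformly nonsingular. Their constants do not involve $n$ explicitly, which matters for large problems. However, they assume that the merit function $f(x)=\frac12\|F(x)\|^2$ has a Lipschitz gradient. This holds for specially designed systems such as the Fischer-Burmeister reformulation, but it already fails for $F(x)=2x+|x|-1$. Bounds for smooth systems are due to Nesterov [2], and Yudin and Gasnikov [3] gave matching lower bounds for methods of Gauss-Newton type. These results depend on a Lipschitz constant of the Jacobian.

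Global methods that do without a smooth merit function include Katzenelson's path following [4], Pang's damped Newton method [5] and Ralph's path search [6]. They trace a piecewise linear path or solve nonsmooth model equations, and their convergence theorems do not bound the number of linear solves independently of $n$.

Nonsmooth minimization of $f$ does not settle the question either. For general Lipschitz functions, deterministic methods cannot find approximate stationary points at a cost independent of $n$ [7, 8]. Kong and Lewis [9] obtained such a bound for differences of convex functions, and their work is the closest to ours in spirit. Yet a stationary point of $f$ need not solve (1). There is a piecewise linear homeomorphism $F$ of the plane whose Clarke generalized Jacobian at the origin contains the zero matrix [10]. The origin is then Clarke stationary for $\frac12\|F-y\|^2$ for every $y$.

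In this paper, we give a dimension-free bound for square Lipschitz systems that have a Lipschitz inverse and are delta-convex in the sense of Veselý and Zajíček [11]. Let $\kappa$ be the condition number defined in Assumption 3.1, which includes the Lipschitz constant of a convex control function. If the control function is global, our method halves the residual with at most $(2\kappa)^{O(\kappa^{10})}$ evaluations and linear solves, whatever $n$ is. To our knowledge, no bound depending only on $\kappa$ was known for this class. The constant is far too large for practical use, and where the assumptions of [1] hold, the bound of [1] is much better. We also show that neither delta-convexity nor squareness can be omitted.

The proof rests on two observations. First, suppose that a method works wherever the subgradients of the control function lie in a ball of a certain radius. If that radius is slightly increased, the method can fail only at approximate minimizers of one convex function. This combines Goldstein's shortest subgradient [12] with the familiar slicing of a Euclidean ball. Second, such an obstacle can always be passed. One of seven explicit trial points does so, even though the obstacle is unknown. This is the main new step.

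Section 2 recalls delta-convex mappings, and Section 3 describes the method. Section 4 proves the complexity bound and the two negative results. Section 5 treats complementarity problems, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $B(x,r)$ for the *open* ball with center $x$ and radius $r$.

## 2 Preliminaries

The B-subdifferential $\partial_BF(x)$ is the set of limits of Jacobians $F'(x^k)$ with $x^k\to x$. Its convex hull is the Clarke generalized Jacobian $\partial F(x)$ [13].

**Definition 2.1** ([11]). *Let $D\subseteq\mathbb{R}^n$ be open and convex. A continuous function $\phi:D\to\mathbb{R}$ is a control function of $F$ on $D$ if*

$$\|(1-t)F(x)+tF(z)-F((1-t)x+tz)\|\le(1-t)\phi(x)+t\phi(z)-\phi((1-t)x+tz) \tag{2}$$

*for all $x,z\in D$ and $t\in[0,1]$. In this case $F$ is called delta-convex on $D$.*

Equivalently, $\phi+\xi^TF$ is convex for every unit vector $\xi$. A control function is convex, and it remains a control function when an affine function is added to it. A sum of mappings is controlled by the sum of their control functions.

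**Remark 2.1.** If $F'$ is $H$-Lipschitz, then $\frac H2\|\cdot-x\|^2$ is an $Hr$-Lipschitz control function on $B(x,r)$. If each component of $F$ is a difference of two convex functions, then the sum of all these convex functions controls $F$.

**Remark 2.2.** A control function with a small Lipschitz constant allows arbitrarily many independent kinks. Let $g_1,\dots,g_p$, with $p\ge2$, be 1-Lipschitz affine functions, let $\|a_i\|\le1$, and put

$$E(x)=\sum_{i=1}^p\max\Big(0,\;g_i(x)-\max_{j\ne i}g_j(x)\Big)a_i .$$

Let $S_k(x)$ be the sum of the $k$ largest values $g_i(x)$. Along a line with only simple ties, the derivative of $E$ jumps only when the first two values, or the second and third, exchange places. The jump is at most twice that of $S_1'$ in the first case, and at most that of $S_2'$ in the second. Other ties are removed by perturbing the $g_i$. Hence the 4-Lipschitz function $2S_1+S_2$ controls $E$, for all $n$ and $p$.

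The control function bounds the error of a linearization.

**Lemma 2.1.** *Let $\phi$ control the Lipschitz mapping $F$ on $D$, let $x\pm u\in D$, and let $J\in\partial_BF(x)$. Then*

$$\|F(x+u)-F(x)-Ju\|\le\phi(x+u)+\phi(x-u)-2\phi(x).$$

*Proof.* For $t\in(0,1)$, convexity gives $\phi(x+tu)-\phi(x)\ge t(\phi(x)-\phi(x-u))$. Applying (2) to $x$ and $x+u$ and dividing by $t$, we obtain

$$\Big\|F(x+u)-F(x)-\frac{F(x+tu)-F(x)}{t}\Big\|\le\phi(x+u)+\phi(x-u)-2\phi(x).$$

Letting $t\to0$ proves the claim for $J=F'(x)$ at points of differentiability. The general case follows by taking limits of such points. □

## 3 The recursive Levenberg-Marquardt method

We work under the following assumption.

**Assumption 3.1.** *There are constants $0<\sigma\le\Lambda$ and $r\in(0,\infty]$ with the following properties.*

(a) *$\sigma\|x-z\|\le\|F(x)-F(z)\|\le\Lambda\|x-z\|$ for all $x,z\in\mathbb{R}^n$.*

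(b) *On every ball $B(x,r)$, the mapping $F$ has a $\Lambda$-Lipschitz control function.*

*We call $\kappa:=\Lambda/\sigma$ the condition number.*

**Remark 3.1.** The lower bound in (a) holds if $\lambda_{\min}(JJ^T)\ge\sigma^2$ for all $x$ and all $J\in\partial F(x)$, by the Lipschitz version of Hadamard's theorem [14]. This is the regularity condition of [1], imposed on the whole space. Condition (a) is weaker, since it allows $\partial F(x)$ to contain singular matrices.

Fix $\mu\in[0,\sigma^2/4]$. For a desired change $g\in\mathbb{R}^n$ of the value of $F$, we use the direction

$$d(x,g):=(J^TJ+\mu I)^{-1}J^Tg,$$

where $J$ is any element of $\partial_BF(x)$. The choice $\mu=0$ gives the generalized Newton direction. By (a), the singular values of $J$ are at least $\sigma$. Hence

$$\|d(x,g)\|\le\|g\|/\sigma,\qquad\|Jd(x,g)-g\|\le\|g\|/5. \tag{3}$$

Fix an integer $M\ge20\kappa$. We define two families of procedures, which call each other. The procedure $\mathrm{Halve}_j(x,y,\Delta)$ receives a point with $\|F(x)-y\|\le\Delta$. It either returns $x'$ with $\|F(x')-y\|\le\Delta/2$ or reports failure. The procedure $\mathrm{Track}_j(a,g,h)$ tries to move the value of $F$ along the segment from $F(a)$ to $F(a)+g$.

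**Procedure $\mathrm{Halve}_0(x,y,\Delta)$**

Set $x':=x+d(x,y-F(x))$. Return $x'$ if $\|F(x')-y\|\le\Delta/2$, and report failure otherwise.

**Procedure $\mathrm{Track}_j(a,g,h)$, $j\ge0$**

Set $z^0:=a$. For $i=1,\dots,M^{10}$, compute

$$z^i:=\mathrm{Halve}_j\big(z^{i-1},\,F(a)+iM^{-10}g,\,h\big).$$

If the $i$-th call fails, stop and return $z^{i-1}$. We then say that the procedure *stalls* at $z^{i-1}$. If no call fails, return the last point.

**Procedure $\mathrm{Halve}_j(x,y,\Delta)$, $j\ge1$**

**Step 0:** Set $\ell:=M^{-9}\Delta$ and $h:=M^{-5}\ell$.

**Step 1:** If $\|F(x)-y\|\le\Delta/2$, return $x$. Otherwise, set
$$w:=\frac{y-F(x)}{\|y-F(x)\|},\qquad u:=d(x,\ell w).$$

**Step 2:** Among the chords
$$v(\tau):=F(x+\tau u+u)-F(x+\tau u),\qquad\tau\in\{0,-M^{-4},-2M^{-4},\dots,-1\},$$
let $v$ be one that minimizes $|w^Tv(\tau)|$.

**Step 3:** Compute the following trial points:

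- the output of $\mathrm{Halve}_{j-1}(x,F(x)+hw,h)$, unless this call fails;
- the points $x+u$ and $x-u$;
- the four outputs of $\mathrm{Track}_{j-1}(a,\,M\ell w\pm M^4v,\,h)$ with $a\in\{x+u,x-u\}$.

**Step 4:** Let $x'$ be a trial point with the smallest $\|F(x')-y\|$. If
$$\|F(x')-y\|\le\|F(x)-y\|-h/2, \tag{4}$$
set $x:=x'$ and go to Step 1. Otherwise, report failure.

The last four trial points are detours. When neither $u$ nor $-u$ makes progress, the chord $v$ is almost orthogonal to $w$. The detours then run a long way along $\pm v$ while rising slowly in the direction $w$.

**The Recursive Levenberg-Marquardt Method**

**Step 0:** Choose $x^0\in\mathbb{R}^n$ and $\epsilon>0$. Set $N:=M^{10}$ and $k:=0$.

**Step 1:** If $\|F(x^k)\|\le\epsilon$, stop. Otherwise, set
$$\Delta_k:=\min\big(\|F(x^k)\|,\ \sigma r/3\big),\qquad y^k:=\Big(1-\frac{\Delta_k}{\|F(x^k)\|}\Big)F(x^k).$$

**Step 2:** Set $x^{k+1}:=\mathrm{Halve}_N(x^k,y^k,\Delta_k)$ and $k:=k+1$, and go to Step 1.

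Replacing $F$ by $F(\cdot/\sigma)$, $r$ by $\sigma r$ and $\mu$ by $\mu/\sigma^2$ only rescales the iterates. Therefore, **in the lemmas of Sections 3 and 4 we take $\sigma=1$ and $\Lambda=\kappa$.**

By an *operation* we mean one evaluation of $F$ or one computation of a direction $d(x,g)$. We first check that the procedures are well defined and count their operations.

**Lemma 3.1.** *Suppose that Assumption 3.1 holds and that $\|F(x)-y\|\le\Delta$. Then every call made within $\mathrm{Halve}_j(x,y,\Delta)$ has a valid input, and $\mathrm{Halve}_j(x,y,\Delta)$ ends after at most $3M^{25j}$ operations.*

*Proof.* By (3), we have $\|u\|\le\ell$, and so $\|v\|\le\kappa\ell$. Thus each vector $g=M\ell w\pm M^4v$ in Step 3 satisfies

$$\|g\|\le(M+M^4\kappa)\ell\le M^5\ell/16=M^{10}h/16. \tag{5}$$

Consecutive targets in Track therefore differ by at most $h/16$. Each $F(z^{i-1})$ is within $h/2$ of its own target, and hence within $h$ of the next one. The remaining call in Step 3 clearly has a valid input.

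By (4), Steps 2–4 are executed at most $\Delta/h=M^{14}$ times. If $T_{j-1}\ge1$ bounds the number of operations of $\mathrm{Halve}_{j-1}$, then $\mathrm{Halve}_j$ uses at most

$$1+M^{14}\big(2M^4+9+(4M^{10}+1)T_{j-1}\big)\le M^{25}T_{j-1}$$

operations. Since $\mathrm{Halve}_0$ uses three, the claim follows. □

## 4 Global complexity bound

It remains to prove that $\mathrm{Halve}_N$ never fails. Put

$$\beta:=M^{-3},\qquad\eta:=M^{-4},\qquad\rho_j:=\min(\kappa,\eta\sqrt j).$$

Then $\rho_0=0$, $\rho_N=\kappa$ and $\rho_j^2-\eta^2\le\rho_{j-1}^2$. From $M\ge20\kappa$ and $\kappa\ge1$ we also have

$$\kappa\eta\le\beta/20,\qquad\kappa^3\beta\le1/8000. \tag{6}$$

We use (6) freely below.

**Definition 4.1.** *A ball has level $j$ if $F$ has a $\rho_j$-Lipschitz control function on it. Given a convex function $\phi$ on $D$, a point $z\in D$ is $\ell$-flat if*

$$\phi(z)\le\phi(x)+\eta(\|x-z\|+\ell)\qquad\text{for all }x\in D.$$

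First, we show that the level drops on small balls, except around flat points.

**Lemma 4.1.** *Let $j\ge1$, and let $\phi$ be a $\rho_j$-Lipschitz control function of $F$ on an open convex set $D$. Let $h=M^{-5}\ell$ and $B(z,3h)\subseteq D$. Then $B(z,3h)$ has level $j-1$, or $z$ is $\ell$-flat.*

*Proof.* Let $P$ be the closed convex hull of the subgradients of $\phi$ at points of $B(z,3h)$. If $p$ is a subgradient at $z'\in B(z,3h)$, then $\|p\|\le\rho_j$, and for all $x\in D$,

$$\phi(x)\ge\phi(z')+p^T(x-z')\ge\phi(z)+p^T(x-z)-6\kappa h. \tag{7}$$

The norm bound and the outer inequality in (7) extend to all $p\in P$. Let $\bar p$ be the shortest vector in $P$. If $\|\bar p\|\le\eta$, then $z$ is $\ell$-flat by (7), because $6\kappa h\le\eta\ell$.

Suppose that $\|\bar p\|>\eta$. Every $p\in P$ satisfies $\bar p^T(p-\bar p)\ge0$, so

$$\|p-\bar p\|^2\le\|p\|^2-\|\bar p\|^2\le\rho_{j-1}^2 .$$

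Hence the control function $\phi(x)-\bar p^Tx$ is $\rho_{j-1}$-Lipschitz on $B(z,3h)$. □

The next lemma is the key to the analysis. It says that two opposite detours cannot both stall at flat points. If they did, $\phi$ would be almost constant on a long segment. Regularity would force this segment to be almost parallel to $u$, although $\phi$ rises along $u$ or $-u$.

**Lemma 4.2.** *Suppose that Assumption 3.1 holds, and let $\phi$ be a $\kappa$-Lipschitz control function of $F$ on an open convex set $D$. Let $x$ be $\ell$-flat, let $\|u\|\le\ell$ with $x\pm u\in D$, and let $a\in\{x+u,x-u\}$ satisfy*

$$\phi(a)\ge\phi(x)+\ell/4 .$$

*Let $b=x+\tau u$ with $\tau\in[-1,0]$, let $v=F(b+u)-F(b)$, and let $w$ be a unit vector. Then there are no $\ell$-flat points $z_+,z_-$ and numbers $s_+,s_-\ge0$ such that, for both signs,*

$$\|F(z_\pm)-F(a)-s_\pm(\beta\ell w\pm v)\|\le\eta\ell. \tag{8}$$

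*Proof.* By translating and scaling, we may assume that $x=0$, $\phi(0)=0$ and $\ell=1$. Suppose that such points and numbers exist.

Since $\|v\|\le\kappa$, Assumption 3.1(a) and (8) give $\|z_\pm-a\|\le2\kappa s_\pm+\eta$. Comparing the flat points $z_\pm$ with the origin, we get

$$\|z_\pm\|\le2\kappa s_\pm+2,\qquad\phi(z_\pm)\le\eta(2\kappa s_\pm+3). \tag{9}$$

If $s_+=0$ or $s_-=0$, then $\phi(a)\le3\eta+\kappa\eta<1/4$, which is false. We may thus define

$$\theta_\pm:=1/s_\pm,\qquad\theta:=\theta_++\theta_-,\qquad\bar z:=\frac{\theta_+z_++\theta_-z_-}{\theta},\qquad A:=\eta(4\kappa+3\theta).$$

*First, we show that $s_+$ and $s_-$ are large.* By (9), $\theta\|\bar z\|\le4\kappa+2\theta$. The flatness of the origin, convexity and (9) then yield

$$-A\le\theta\phi(\bar z)\le\theta_+\phi(z_+)+\theta_-\phi(z_-)\le A. \tag{10}$$

When the two vectors in (8) are added with the weights $\theta_\pm$, the terms in $v$ cancel. Hence

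$$\|\theta_+F(z_+)+\theta_-F(z_-)-\theta F(a)\|\le2\beta+\eta\theta .$$

Combining this with (2) and (10), we obtain

$$\theta\|\bar z-a\|\le\theta\|F(\bar z)-F(a)\|\le2\beta+\eta\theta+2A\le3\beta+7\eta\theta. \tag{11}$$

Consequently,

$$\frac\theta4\le\theta\phi(a)\le\theta\phi(\bar z)+\kappa\theta\|\bar z-a\|\le4\kappa\beta+10\kappa\eta\theta\le4\kappa\beta+\frac\theta{20}.$$

Together with (11), this gives

$$\theta\le20\kappa\beta<1,\qquad\theta\|\bar z-a\|\le4\beta. \tag{12}$$

*Next, we show that $\theta_\pm z_\pm$ is close to $\pm u$.* Put

$$b_\pm:=(1-\theta_\pm)b+\theta_\pm z_\pm,\qquad\Gamma_\pm:=(1-\theta_\pm)\phi(b)+\theta_\pm\phi(z_\pm)-\phi(b_\pm)\ge0 .$$

The midpoint of $b_+$ and $b_-$ is $b+\theta(\bar z-b)/2$. By (12) and $\|a-b\|\le2$, we have $\theta\|\bar z-b\|\le44\kappa\beta$. Convexity and Lipschitz continuity therefore give

$$\phi(b_+)+\phi(b_-)\ge2\phi(b)-44\kappa^2\beta .$$

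Moreover, $\phi(b)\ge-2\eta$, since the origin is flat. Using (10), we find

$$\Gamma_++\Gamma_-\le2\eta\theta+A+44\kappa^2\beta\le45\kappa^2\beta .$$

Now $F(b+u)=F(b)+v$. It follows from (2), (8), (12) and $\|F(a)-F(b)\|\le2\kappa$ that

$$\begin{aligned}\|F(b_+)-F(b+u)\|&\le\Gamma_++\|\theta_+(F(z_+)-F(b))-v\|\\&\le45\kappa^2\beta+\beta+\theta(2\kappa+\eta)\le87\kappa^2\beta .\end{aligned}$$

By Assumption 3.1(a), the same bound holds for the norm of $b_+-(b+u)=\theta_+z_+-u-\theta_+b$. Thus $\|\theta_+z_+-u\|\le107\kappa^2\beta$. By (12), we also have $\|\theta_+z_++\theta_-z_-\|=\theta\|\bar z\|\le24\kappa\beta$. Hence

$$\|\theta_\pm z_\pm\mp u\|\le131\kappa^2\beta .$$

*Finally, we derive a contradiction.* Convexity, $\phi(0)=0$ and (9) give

$$\phi(\theta_\pm z_\pm)\le\theta_\pm\phi(z_\pm)\le\eta(2\kappa+3)\le\beta .$$

Therefore $\phi(\pm u)\le132\kappa^3\beta<1/4$ for both signs. This contradicts $\phi(a)\ge1/4$. □

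We can now show that the procedure with index $j$ succeeds on balls of level $j$.

**Lemma 4.3.** *Suppose that Assumption 3.1 holds, that $\|F(\hat x)-y\|\le\Delta$, and that $B(\hat x,3\Delta)$ has level $j$. Then $\mathrm{Halve}_j(\hat x,y,\Delta)$ does not fail.*

*Proof.* We use induction on $j$. If $j=0$, the control function is constant, so $F$ is affine on the ball. The claim then follows from (3).

Let $j\ge1$, and let $\phi$ be a $\rho_j$-Lipschitz control function on $D:=B(\hat x,3\Delta)$. Suppose that the procedure fails at an iterate $x$, so that no trial point satisfies (4).

Since $\Delta/2<\|F(x)-y\|\le\Delta$, we have $\|x-\hat x\|\le2\Delta$. By (5) and Assumption 3.1(a), every point $z$ from which $\mathrm{Halve}_{j-1}$ is started in Step 3 satisfies $\|z-x\|\le\ell+M^5\ell/16+h\le\Delta/2$. In particular, $B(z,3h)\subseteq D$. The induction hypothesis and Lemma 4.1 now give:

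$$\text{if }\mathrm{Halve}_{j-1}\text{ fails when started from such a point }z,\text{ then }z\text{ is }\ell\text{-flat}. \tag{13}$$

For a trial point $x'$, write $e:=F(x')-F(x)$. Expanding the square and using $\|F(x)-y\|>\Delta/2$, we obtain

$$\|F(x')-y\|\le\|F(x)-y\|-w^Te+\|e\|^2/\Delta. \tag{14}$$

We examine the three kinds of trial points in turn.

(i) A successful call $\mathrm{Halve}_{j-1}(x,F(x)+hw,h)$ would give $\|e-hw\|\le h/2$, which implies (4). Hence this call fails, and $x$ is $\ell$-flat by (13).

(ii) For $x'=x\pm u$, we have $\|e\|\le\kappa\ell$. If $w^Te\ge\beta\ell/4$, then (14) would give a decrease of at least $\beta\ell/4-\kappa^2M^{-9}\ell\ge h/2$. Therefore

$$w^T(F(x\pm u)-F(x))<\beta\ell/4. \tag{15}$$

On the other hand, $w^TJu\ge4\ell/5$ by (3). Thus $\|F(x+u)-F(x)-Ju\|\ge\ell/2$. By Lemma 2.1, some $a\in\{x+u,x-u\}$ satisfies $\phi(a)\ge\phi(x)+\ell/4$.

Inequality (15) also says that $w^Tv(0)<\beta\ell/4$ and $w^Tv(-1)>-\beta\ell/4$. By continuity, $|w^Tv(\tau)|\le\beta\ell/4$ for some $\tau\in[-1,0]$. Since $v(\cdot)$ is $2\kappa\ell$-Lipschitz, the chord chosen in Step 2 satisfies

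$$|w^Tv|\le\beta\ell/4+\kappa M^{-4}\ell\le\beta\ell/2 .$$

(iii) Consider the two detours that start from the point $a$ found in (ii). If one of them did not stall, its output would satisfy

$$w^Te\ge-\kappa\ell+M\ell-M^4\beta\ell/2-h/2\ge M\ell/4,$$
$$\|e\|\le\kappa\ell+M^5\ell/16+h/2\le M^5\ell/10 .$$

By (14), the decrease would be at least $M\ell/4-M\ell/100\ge h/2$. Hence both detours stall, at points $z_+$ and $z_-$, and these points are $\ell$-flat by (13).

By construction, $F(z_\pm)$ is within $h/2\le\eta\ell$ of the segment from $F(a)$ to $F(a)+M^4(\beta\ell w\pm v)$. Thus (8) holds for some $s_\pm\ge0$. This contradicts Lemma 4.2. □

Let $K_{\mathrm{total}}$ denote the total number of operations of the method. The main result is as follows.

**Theorem 4.1.** *Suppose that Assumption 3.1 holds, and let $M=\lceil20\kappa\rceil$ and $0<\epsilon<\|F(x^0)\|$. Then, for any choice of the matrices $J\in\partial_BF(x)$, the method finds a point with $\|F(x^k)\|\le\epsilon$, and*

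$$K_{\mathrm{total}}\le3M^{25M^{10}}\left(\frac{6\|F(x^0)\|}{\sigma r}+\left\lceil\log_2\frac{\|F(x^0)\|}{\epsilon}\right\rceil\right).$$

*The first term in the parentheses is zero if $r=\infty$.*

*Proof.* We have $\|F(x^k)-y^k\|=\Delta_k$ and $3\Delta_k/\sigma\le r$. After rescaling to $\sigma=1$, Assumption 3.1(b) shows that $B(x^k,3\Delta_k)$ has level $N$. By Lemma 4.3, the call in Step 2 succeeds, and so

$$\|F(x^{k+1})\|\le\|y^k\|+\Delta_k/2=\|F(x^k)\|-\Delta_k/2 .$$

At most $6\|F(x^0)\|/(\sigma r)$ iterations have $\Delta_k=\sigma r/3$. Every other iteration at least halves the residual. Lemma 3.1 bounds the cost of each iteration. □

We close this section by showing that two natural relaxations of the assumptions destroy the result. Consider any deterministic method that starts from $x^0=0$. It chooses each later point from the values of $F$ and the elements of $\partial_BF$ supplied at the earlier points. Part (a) below combines a standard resisting oracle [15] with John's slow rotation [16]. The function in part (b) is a variant of one used by Kornowski and Shamir [17].

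**Theorem 4.2.** *Let $n\ge2$. For every such method, the following statements hold.*

(a) *There is a smooth $F:\mathbb{R}^n\to\mathbb{R}^n$ satisfying Assumption 3.1(a) with $\sigma=1/2$ and $\Lambda=3/2$ such that $\|F(x^k)\|\ge\|F(x^0)\|=1$ for all $k\le n-1$.*

(b) *There is a 7-Lipschitz $F:\mathbb{R}^n\to\mathbb{R}$ with a zero on the unit sphere, an 11-Lipschitz control function on $\mathbb{R}^n$, and $\|J\|\ge1$ for all $x$ and all $J\in\partial_BF(x)$, such that, for suitable supplied elements of $\partial_BF$, we have $F(x^k)\ge F(x^0)=1$ for all $k<e^{n/8}-1$.*

*Proof.* (a) Fix a unit vector $c$. At $x^k$, supply the value $Qx^k-c$ and the Jacobian $I$. Here $Q$ is a linear isometry from $\operatorname{span}\{x^1,\dots,x^k\}$ into $c^\perp$, extended as new points arrive. This is possible for $k\le n-1$, and all supplied values have norm at least one.

Afterwards, extend $Q$ to a rotation $\exp(S)$, where $S$ is skew-symmetric and $\|S\|\le\pi$. Choose $\delta>0$ so that the balls $B(x^k,2\delta)$ around distinct points are disjoint. Choose a smooth $\chi$ that vanishes near $0$, equals $1$ on $[\delta,\infty)$, and satisfies $|t\chi'(t)|\le1/(2\pi)$. Define

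$$F(x):=Qx^k-c+\exp\big(\chi(\|x-x^k\|)S\big)(x-x^k)\quad\text{on }B(x^k,\delta),$$

and $F(x):=Qx-c$ elsewhere. This is a smooth bijection that agrees with all supplied data. Its Jacobian is everywhere within $1/2$ of an orthogonal matrix, which gives the two constants.

(b) For a unit vector $q$, let

$$F(x):=1+\min\big(\|x\|,\ 3\|x\|-4q^Tx\big).$$

Then $F(q)=0$, and the gradients of both branches have norms in $[1,7]$. A control function is $4\|x\|+\max(\|x\|,3\|x\|-4q^Tx)$.

Run the method on $1+\|x\|$, supplying a fixed unit vector as the gradient at the origin. The supplied gradients are unit vectors $\xi_0,\xi_1,\dots$. For $q$ uniform on the sphere, $q^T\xi_k\ge1/2$ has probability at most $e^{-n/8}$ [18]. Hence some $q$ satisfies $q^T\xi_k<1/2$ for all $k<e^{n/8}-1$. For this $q$, the supplied data are valid for $F$. □

## 5 Application to the second-order cone complementarity problem

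Let $\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_m\subseteq\mathbb{R}^n$, where each factor is a second-order cone $\{(t,z):t\ge\|z\|\}$ of arbitrary dimension. For $G:\mathbb{R}^n\to\mathbb{R}^n$, the problem CP($G$) is to find $x$ such that

$$x\in\mathcal K,\qquad G(x)\in\mathcal K,\qquad x^TG(x)=0 .$$

Let $\Pi$ be the projection onto $\mathcal K$. We use Robinson's normal map [19],

$$F(p):=G(\Pi(p))+p-\Pi(p). \tag{16}$$

Since $\mathcal K$ is self-dual, $F(p)=q$ implies that $\Pi(p)$ solves CP($G-q$).

**Assumption 5.1.**

(a) *$G$ is $L$-Lipschitz and has an $L$-Lipschitz control function on every ball of radius $r$.*

(b) *There is $c>0$ such that $\|x-x'\|\le c\|q-q'\|$ whenever $x$ solves CP($G-q$) and $x'$ solves CP($G-q'$).*

Neither differentiability nor monotonicity of $G$ is required. We first bound the nonsmoothness of the projection.

**Lemma 5.1.** *The projection $\Pi$ has a $3\sqrt m$-Lipschitz control function on $\mathbb{R}^n$.*

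*Proof.* It suffices to treat one cone and add the control functions of the blocks. The one-dimensional case is immediate. Otherwise, put $\omega:=\max(|t|,\|z\|)$, $\nu:=\|(t,z)\|$ and $W:=tz/\omega$, with $W=0$ at the origin. Then

$$\Pi(t,z)=\tfrac12(t+\omega,\ z+W).$$

We claim that $\omega+3\nu$ controls $W$.

By continuity, it is enough to consider a line that misses the origin. Such a line meets the set $|t|=\|z\|$ at most twice. At these points, the norm of the jump of $W'$ equals the jump of $\omega'$. Where $|t|>\|z\|$, the mapping $W$ is locally affine.

Where $|t|<\|z\|$, put $\hat z=z/\|z\|$. Write the direction of the line as $(\tau,\gamma\hat z+\zeta)$ with $\zeta\perp z$, and put $\alpha=\tau-t\gamma/\|z\|$. Differentiation gives

$$W''=\frac{2\alpha\zeta}{\|z\|}-\frac{t\|\zeta\|^2\hat z}{\|z\|^2},\qquad\nu''=\frac{\|\zeta\|^2+\alpha^2\|z\|^2/\nu^2}{\nu}\ge\frac{2\|\zeta\|^2+\alpha^2}{2\sqrt2\,\|z\|}.$$

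Thus $\|W''\|\le(\alpha^2+2\|\zeta\|^2)/\|z\|\le3\nu''$, and the claim follows. Hence $\omega+\frac32\nu$ controls the projection onto one cone, and this function is 3-Lipschitz. □

**Theorem 5.1.** *Suppose that Assumption 5.1 holds. Then the normal map (16) satisfies Assumption 3.1 with the radius $r$ and*

$$\sigma=\frac1{1+c(1+L)},\qquad\Lambda=7\sqrt m\,(1+L).$$

*Hence, within the bound of Theorem 4.1, the method finds $p$ with $\|\Pi(p)-x^*\|\le c\epsilon$, where $x^*$ is the unique solution of CP($G$). This bound does not depend on the dimensions of the cones.*

*Proof.* The mapping $F$ is $(1+L)$-Lipschitz. If $q=F(p)$ and $x=\Pi(p)$, then $p=x-G(x)+q$. Assumption 5.1 therefore gives

$$\|p-p'\|\le(1+c(1+L))\|F(p)-F(p')\| .$$

Let $\psi$ be the function in Lemma 5.1. Let $\gamma$ be an $L$-Lipschitz control function of $G$ on $B(\Pi(p),r)$, a ball that contains $\Pi(B(p,r))$. Apply (2) for $G$ to the projections of two points of $B(p,r)$. Then replace the convex combination of the projections by the projection of the convex combination. Each side changes by at most $L$ times the right-hand side of (2) for $\psi$. Hence $\gamma\circ\Pi+2L\psi$ controls $G\circ\Pi$. (This is the composition rule of [11].)

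It follows that $\gamma\circ\Pi+(2L+1)\psi$ controls $F$ on $B(p,r)$. Its Lipschitz constant is at most $L+3(2L+1)\sqrt m\le\Lambda$, so Theorem 4.1 applies.

In particular, there are points with arbitrarily small residual. By Assumption 3.1(a), any sequence of points whose residuals tend to zero converges to a zero of $F$. Thus CP($G$) has a solution. Uniqueness and the error bound follow from Assumption 5.1(b). □

**Remark 5.1.** The nonnegative orthant is the case $m=n$. Theorem 5.1 then allows a nonsmooth $G$, which [1] does not, but the bound is no longer dimension-free.

## 6 Concluding remarks

We have shown that square Lipschitz delta-convex systems with a Lipschitz inverse can be solved deterministically in $O(\log\epsilon^{-1})$ operations. The bound depends only on the initial residual and the constants in Assumption 3.1. Theorem 4.2 shows that regularity alone does not give such a bound, and that delta-convexity does not give it for underdetermined systems.

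We have not optimized the exponent $10$, and we have not shown that exponential dependence on $\kappa$ is necessary. The main remaining question is whether a dimension-free bound can be polynomial in $\kappa$.

## References

[1] Ueda, K., Yamashita, N.: Global complexity bound analysis of the Levenberg-Marquardt method for nonsmooth equations and its application to the nonlinear complementarity problem, Journal of Optimization Theory and Applications, 152, 450–467 (2012)

[2] Nesterov, Yu.: Modified Gauss-Newton scheme with worst case guarantees for global performance, Optimization Methods and Software, 22, 469–483 (2007)

[3] Yudin, N., Gasnikov, A.: Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355 (2026)

[4] Katzenelson, J.: An algorithm for solving nonlinear resistor networks, Bell System Technical Journal, 44, 1605–1620 (1965)

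[5] Pang, J.-S.: Newton's method for B-differentiable equations, Mathematics of Operations Research, 15, 311–341 (1990)

[6] Ralph, D.: Global convergence of damped Newton's method for nonsmooth equations via the path search, Mathematics of Operations Research, 19, 352–389 (1994)

[7] Jordan, M. I., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M.: Deterministic nonsmooth nonconvex optimization, Proceedings of the 36th Conference on Learning Theory (2023)

[8] Ding, Y., Yuan, Y.: Exponential deterministic query complexity of Goldstein stationarity, arXiv:2609.38082 (2026)

[9] Kong, S., Lewis, A. S.: The cost of nonconvexity in deterministic nonsmooth optimization, Mathematics of Operations Research, 49 (2024)

[10] Klatte, D., Kummer, B.: Nonsmooth Equations in Optimization, Kluwer Academic Publishers, Dordrecht (2002)

[11] Veselý, L., Zajíček, L.: Delta-convex mappings between Banach spaces and applications, Dissertationes Mathematicae, 289 (1989)

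[12] Goldstein, A. A.: Optimization of Lipschitz continuous functions, Mathematical Programming, 13, 14–22 (1977)

[13] Clarke, F. H.: Optimization and Nonsmooth Analysis, Wiley, New York (1983)

[14] Pourciau, B. H.: Hadamard's theorem for locally Lipschitzian maps, Journal of Mathematical Analysis and Applications, 85, 279–285 (1982)

[15] Nemirovsky, A. S., Yudin, D. B.: Problem Complexity and Method Efficiency in Optimization, Wiley, New York (1983)

[16] John, F.: Rotation and strain, Communications on Pure and Applied Mathematics, 14, 391–413 (1961)

[17] Kornowski, G., Shamir, O.: Oracle complexity in nonsmooth nonconvex optimization, Journal of Machine Learning Research, 23 (2022)

[18] Ball, K.: An elementary introduction to modern convex geometry, In: Flavors of Geometry, Cambridge University Press, pp. 1–58 (1997)

[19] Robinson, S. M.: Normal maps induced by linear transformations, Mathematics of Operations Research, 17, 691–714 (1992)
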